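# A SHORT PROOF OF McGILL'S ROUNDING THEOREM FOR CONCAVE ALLOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The theorem proved in this paper is due to J. T. McGill.¹ It generalizes a rounding rule which C. L. Dym and R. E. Schwartz found for a targeting problem.² The contribution here is a simpler proof.

---

1. J. T. McGill, *Solution of Singly-Constrained Concave Allocation Problems*, IDA Research Paper P-619 (January 1970), Theorem 11. McGill credits Schwartz with strengthening that theorem.
2. C. L. Dym and R. E. Schwartz, *Optimum Pre-Attack Targeting*, IDA Research Paper P-546 (October 1969). See also "An Integer Maximization Problem," *Operations Research*, 19 (1971), p. 548.

## CONTENTS

I. Introduction
II. Continuous Problem
III. Integer Problem
IV. Rounding of the Continuous Solution
V. Examples

## ABSTRACT

A sum $\sum f_i(x_i)$ of strictly increasing, strictly concave, continuously differentiable returns is to be maximized over nonnegative integers with $\sum x_i\le m$. McGill's condition requires that whenever two marginal returns agree at positive arguments, they still agree after both arguments are shifted equally. His theorem states that, under this condition, the integer optimum is found from the continuous optimum by rounding the largest fractional parts up and the rest down. A short, self-contained proof is given. It rests on the observation that the condition lets two unit increments be compared through the derivatives at a single, freely chosen shift. The one argument covers zero components, ties, and every real $m>0$, and it identifies all optimal integer allocations.

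## I

## INTRODUCTION

Rounding the solution of a continuous program seldom solves the corresponding integer program exactly. When it does, some special structure is responsible, and a proof should show that structure at work. This paper supplies such a proof for one class of allocation problems.

An amount $m>0$ of a resource is to be divided among $n$ alternatives, and alternative $i$ returns $f_i(x_i)$ when it receives $x_i$. The problem is to

$$\text{maximize}\quad \sum_{i=1}^n f_i(x_i) \tag{1}$$

subject to

$$\sum_{i=1}^n x_i\le m,\qquad x_i\ge 0\quad (i=1,\ldots,n), \tag{2}$$

$$x_i \text{ an integer}\quad (i=1,\ldots,n). \tag{3}$$

Eqs. 1 and 2 form the continuous problem, and Eqs. 1, 2, and 3 the integer problem. McGill's theorem concerns smooth, strictly increasing, strictly concave returns whose derivatives are translates of one another wherever they take a common value. For such returns, rounding by largest fractional parts leads from the continuous optimum to the integer optimum.

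McGill's proof develops a Lagrangian theory for each of the two problems and appeals to Everett's theorem. It then varies the multiplier to show that each component is rounded up or down, and uses a separate exchange theorem to decide which.

Shorter arguments are known when the objective is given in the form $-\sum\varphi(x_i-q_i)$, with one convex function $\varphi$ and with quotas $q_i\geq 0$ whose sum is the integer $m$. That case goes back to Pólya.¹ Niemeyer and Niemeyer treat symmetric $\varphi$ by selecting the best unit increments.² Cont and Heidari treat every strictly convex $\varphi$ by an exchange argument followed by a sorting of increments.³ These are the closest and simplest proofs known to me. A related result of Schoot Uiterkamp, Gerards, and Hurink reduces objectives built from shifts of one convex function to the quadratic case.⁴

To reach McGill's theorem from the results on quotas, two more steps are needed. A common function must be constructed from his pairwise condition. It must also be shown that alternatives unused by the continuous optimum stay unused, since these need not fit the common form at all.

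The proof below needs neither step, and it has no multipliers and no separate argument that the optimum is a rounding. Its framework, in which an allocation is regarded as a choice of the most valuable unit increments, is classical.⁵ The simplification comes from Lemma 2 and from the choice of shift in Eq. 7, which I have not seen used for this purpose.

Section II records the first-order property of the continuous solution. Section III states McGill's condition and proves Lemma 2. Section IV proves the theorem, and Section V gives examples. No cited result is used in the proofs.

---

1. G. Pólya, "Sur la représentation proportionnelle en matière électorale," *L'Enseignement Mathématique*, 20 (1918).
2. H. F. Niemeyer and A. C. Niemeyer, "Apportionment Methods," arXiv:1510.07528, Theorem 6.2 and Corollary 6.4.
3. R. Cont and M. Heidari, "Optimal Rounding under Integer Constraints," arXiv:1501.00014 (2026 version), Proposition 3.5.
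4. M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, "On a Reduction for a Class of Resource Allocation Problems," arXiv:2008.11829, Corollary 1.
5. O. Gross, *A Class of Discrete-Type Minimization Problems*, RAND RM-1644 (1956); B. Fox, "Discrete Optimization via Marginal Analysis," *Management Science*, 13 (1966), pp. 210-216; and the paper in footnote 2.

## II

## CONTINUOUS PROBLEM

One assumption is in force throughout the paper.

**A1:** Each $f_i$ is continuously differentiable, strictly increasing, and strictly concave on $[0,\infty)$.

This is implied by McGill's assumptions on the returns. By compactness and strict concavity, the continuous problem has exactly one optimal solution, denoted $\bar x$.

**Lemma 1:** The solution $\bar x$ satisfies $\sum\bar x_i=m$ and

$$f_i'(\bar x_i)\le f_j'(\bar x_j)\qquad\text{whenever }\bar x_j>0. \tag{4}$$

*Proof:*

Any unspent resource could be used to raise the return. If Eq. 4 failed, a small transfer from $j$ to $i$ would raise it. Q.E.D.

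## III

## INTEGER PROBLEM

McGill's condition is the following.¹

**A2:** If $a>0$, $b>0$, and $f_i'(a)=f_j'(b)$, then $f_i'(a+\delta)=f_j'(b+\delta)$ for all $\delta\ge-\min(a,b)$.

The integer problem depends on the differences $\Delta f_i(a)=f_i(a+1)-f_i(a)$. Under A2, two such differences can be compared by means of one pair of derivatives.

**Lemma 2:** Assume A1 and A2, and let $a,b\ge0$. For every $t>0$, the numbers

$$\Delta f_i(a)-\Delta f_j(b)\qquad\text{and}\qquad D(t)=f_i'(a+t)-f_j'(b+t)$$

have the same sign (positive, zero, or negative).

*Proof:*

By A2, if $D$ vanishes at one point of $(0,\infty)$, it vanishes at every point. Being continuous, $D$ therefore has constant sign on $(0,\infty)$. The first number equals $\int_0^1D(s)\,ds$. Q.E.D.

---

1. McGill writes $a=x_i(\lambda)$ and $b=x_j(\lambda)$, with $\lambda$ arbitrary. For $a>0$, the equation $x_i(\lambda)=a$ means that $f_i'(a)=\lambda$, so A2 is his hypothesis with $\lambda$ eliminated.

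## IV

## ROUNDING OF THE CONTINUOUS SOLUTION

Let $[u]$ denote the integer part of $u$, and let $r_i=\bar x_i-[\bar x_i]$.

**Theorem 3 (McGill):** Assume A1 and A2, and let $m>0$ be real. Number the alternatives so that $r_1\ge r_2\ge\cdots\ge r_n$, and put $k=[r_1+\cdots+r_n]$. Then

$$x_i^*=\begin{cases}[\bar x_i]+1, & i\le k,\\ [\bar x_i], & i>k,\end{cases} \tag{5}$$

is an optimal integer allocation. Every optimal integer allocation is obtained in this way from some ordering of the tied fractional parts.¹

*Proof:*

For $a=0,1,2,\ldots$, call $(i,a)$ a *unit*, with *worth* $\Delta f_i(a)>0$ and *position* $a-\bar x_i$. An integer allocation $y$ *holds* the units $(i,a)$ with $a<y_i$. Its return is $\sum f_i(0)$ plus the total worth of the units it holds.

List the units by increasing position. First come those with $a<[\bar x_i]$, at positions at most $-1$. Next come the units $(i,[\bar x_i])$, at positions $-r_1\le\cdots\le-r_n$. All others have positive position. Since $\sum[\bar x_i]+k=[m]$ by Lemma 1, Eq. 5 says that $x^*$ holds the first $[m]$ units of the list. Their positions are negative, because $r_j=0$ with $j\le k$ would give $\sum r_i\le j-1<k$.

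Thus, if $x^*$ holds $(j,b)$ and does not hold $(i,a)$, then

$$b-\bar x_j<0\qquad\text{and}\qquad b-\bar x_j\le a-\bar x_i. \tag{6}$$

Take $t=\bar x_j-b$. Eq. 6 gives $t>0$, hence $\bar x_j>0$, and it gives $a+t\ge\bar x_i$. By concavity and Eq. 4,

$$f_i'(a+t)\;\le\; f_i'(\bar x_i)\;\le\; f_j'(\bar x_j)\;=\;f_j'(b+t), \tag{7}$$

and the first inequality is strict unless the two units have the same position. By Lemma 2, $\Delta f_i(a)\le\Delta f_j(b)$, with equality only if the positions are the same.

So no unit outside $x^*$ is worth more than any unit in it. A feasible allocation holds at most $[m]$ units, and all worths are positive, so $x^*$ is optimal. Any other optimal allocation must hold $[m]$ units and can differ from $x^*$ only by replacing units with others of equal worth, hence of equal position. It therefore holds the first $[m]$ units for another ordering of the ties. Q.E.D.

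Eq. 7 uses only the inequality in Eq. 4, which is why an alternative with $\bar x_i=0$ needs no attention of its own. McGill's proof starts instead from the equality of all the $f_i'(\bar x_i)$, which can fail for such an alternative.

---

1. McGill writes $1\le k\le n$ and speaks of a single optimal integer solution. The value $k=0$ must be admitted, for instance when $\bar x$ is already integral. The last sentence of the theorem accounts for multiple optima.

## V

## EXAMPLES

This section checks A2 for the usual return functions, works one numerical case, and shows that A2 cannot be confined to the optimal marginal value.

Suppose that $f_i(x)=F(x+\alpha_i)+\beta_i$ for a single differentiable, strictly concave $F$. Then $f_i'(a)=f_j'(b)$ forces $a+\alpha_i=b+\alpha_j$, and A2 follows. With positive coefficients and $0<p<1$, this covers McGill's three families:

| Return $f_i(x)$ | $F(u)$ | Shift |
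|---|---|---|
| $v_i(1-b_ip^x)$ | $-p^u$ | $p^{\alpha_i}=v_ib_i$ |
| $v\ln(b_i-c_ip^x)$, $b_i>c_i$ | $v\ln(1-p^u)$ | $p^{\alpha_i}=c_i/b_i$ |
| $v\ln(b_i+c_ix)$ | $v\ln u$ | $\alpha_i=b_i/c_i$ |

A common $F$ is not required, however. The pair $x+\ln(1+x)$ and $1-e^{-x}$ satisfies A2, because the two derivatives never take a common value.

The first family with $b_i=1$ is the targeting problem of Dym and Schwartz. Let $p=1/2$, $(v_1,\ldots,v_4)=(12,5,3,1)$, and $m=4$. With $c=(45/4)^{1/3}$, the continuous solution is

$$\bar x=\left(\log_2\frac{12}{c},\ \log_2\frac5c,\ \log_2\frac3c,\ 0\right)\approx(2.421,\ 1.158,\ 0.421,\ 0).$$

Here $k=1$, and the first and third fractional parts are exactly equal. By Theorem 3 the optimal integer allocations are $(3,1,0,0)$ and $(2,1,1,0)$. Each returns 13.

Finally, suppose that A2 is assumed only at the arguments $a=\bar x_i>0$ and $b=\bar x_j>0$. If every component of $\bar x$ is positive, nothing is lost. Indeed, for $\bar x_i\le\bar x_j$ one then has $f_i'(u)=f_j'(u+\bar x_j-\bar x_i)$ for all $u\ge0$, and A2 follows because $f_j'$ is strictly decreasing.

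If some component is zero, the weaker assumption does not suffice. Let $m=1$ and

$$f_1(x)=f_2(x)=f_3(x)=\ln(1+x),\qquad f_4(x)=0.7x+0.01\ln(1+x).$$

Since $f_4'(0)=0.71<3/4=f_1'(1/3)$, the continuous solution is $(1/3,1/3,1/3,0)$. The three alternatives in use are identical, so the weaker assumption holds. But $f_4(1)>0.7>\ln2$, and the only integer optimum is $(0,0,0,1)$, which Eq. 5 does not produce.
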